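# The Value of Known Strand Boundaries on the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data cross a binary deletion channel in strands of $N$ bits with known boundaries, each strand carries $C_N(d)$ bits. The excess over $NC(d)$, where $C(d)$ is the capacity of the unsegmented channel, is the value of a boundary. It is known to be at most $\frac12\log N+O(1)$. For every fixed $0<d<1$, we prove that it is unbounded: it is at least $\log\log N-O(1)$. If the strand length may vary within $w$ of its mean $N$, with $\sqrt N\le w\le N/2$, we determine the capacity per strand up to a constant: it is $NC(d)+\log w+O(1)$. Both results rest on an inequality for arbitrary inputs. Up to an error that vanishes as the alignment tolerance grows, the rate is at most $C(d)$ times the fraction of positions at which input and output can be aligned. For strands of fixed length, we show that the Fertonani–Duman length penalty is tight in two cases. It is tight up to a constant for every irreducible aperiodic finite-state source of positive rate, and up to $o(1)$ for the block capacity itself when $d\to0$ with $N\le d^{-a}$, $a<2$. For fixed $d$, the exact growth order of $C_N(d)-NC(d)$ remains open.

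## I. Introduction

DNA storage, racetrack memories, and framed packet links divide data into short strands. Symbols may be lost inside a strand, but the receiver can tell one strand from the next. Khodaiemehr and Feng [1] study this situation for the binary deletion channel (BDC), which removes each bit independently with probability $d$. The relevant limit is the block capacity
$$C_N=C_N(d)=\max_{p(x^N)}I(X^N;Y).$$
The capacity of the unsegmented channel is $C=C(d)=\lim C_N/N$ [2]. For strands of 100–200 bits, the simulations of [1] show that boundaries raise the rate by up to 0.026 bits per symbol over the best upper bound on $C$. That paper leaves several cases inconclusive, and it suggests sharpening the conversion of block rates into bounds on $C$.

Behind these observations is the question of how much a boundary is worth. With logarithms to base 2, Fertonani and Duman [3] proved
$$0\le C_N-NC\le b_N,\qquad b_N:=H(\mathrm{Bin}(N,1-d))=\tfrac12\log N+O(1).\tag{1}$$
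The question also matters for the unsegmented channel. Revealing boundaries to the receiver is a principal way to bound $C$ from above [3]–[5], and $C_N/N-C$ is the error of the basic such bound. A recent certified enclosure of $C$ still takes (1) as its finite-block benchmark [6, Lemma A.11]. We know of no earlier lower bound on $C_N-NC$ that grows with $N$.

We treat fixed and variable strand lengths together. Let $C_{N,w}$ be the maximum of $I(X;Y)$ over random strings $X$ whose length lies in $[N-w,N+w]$ and has mean $N$. Thus $C_{N,0}=C_N$. Our main result is that, for each $0<d<1$ and $0\le w\le N/2$,
$$\log(w+\log N)-O(1)\ \le\ C_{N,w}-NC\ \le\ \log(w+\sqrt N)+O(1).\tag{2}$$
The two sides agree when $w\ge\sqrt N$. They do not agree at $w=0$, but there they show that the value of a boundary tends to infinity.

The position of a boundary in the output is useful to the extent that the receiver can relate it to a position in the input. A lower bound therefore needs an alignment theorem. For uniformly random inputs, alignment has been studied in trace reconstruction [7], [8] and in the random subsequence model [9]. Those arguments use the randomness of the input. A capacity-achieving input is not known explicitly, so we need an argument that applies to every input.

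Our argument is that a string with two distant alignments must nearly repeat itself many times, and such strings carry little information. It uses the transportation method of Marton [10] and a continuity argument for entropy in the spirit of [11]. We also compare finite-past and infinite-past predictors, as in the sandwich argument of [12]. Table I lists the results.

**Table I. Summary of contributions.**

| Topic | Result | Where |
|---|---|---|
| Rate and alignment | For $0<d<1$ and every input, unaligned positions carry almost no information | Thm. 1 |
| Fixed length | For $0<d<1$: $C_N-NC\ge\log\log N-O(1)$, and $C_N>NC$ for every $N$ | Thm. 2, Cor. 1 |
| Variable length | For $0<d<1$ and $\sqrt N\le w\le N/2$: $C_{N,w}=NC+\log w+O(1)$ | Thm. 2, Cor. 1 |
| Finite-state sources | If irreducible, aperiodic, and of positive rate, they gain $\frac12\log N+O(1)$ bits per strand | Thm. 3 |
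| Small $d$ | $C_N=NC+b_N-o(1)$ as $d\to0$ with $N\le d^{-a}$, $a<2$ | Thm. 4 |

Section II collects known facts, and Section III proves the alignment theorem. Section IV proves (2). Section V treats the two cases in which the penalty $b_N$ is attained at fixed length. Section VI describes what remains open, and Section VII concludes.

## II. Block Channel, Stationary Sources, and Known Bounds

Throughout, $0<d<1$ and $\rho=1-d$. The letter $K$ denotes a finite constant that may change from line to line. It depends only on $d$ unless we say otherwise. We write $Y(x)$ for the output on input $x$, and $W_x$ for its law. The *pattern* $A=(A_t)$ has $A_t=1$ if bit $t$ survives and $A_t=0$ otherwise, and $M_t=A_1+\dots+A_t$.

Suppose that a random input $U$ is cut at fixed places into pieces $U_j$. Its output is the concatenation of the outputs of the pieces, which are independent given $U$. Hence
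$$I(U;Y(U))\le\sum_jI(U_j;Y(U_j)),\qquad H(Y(U)\mid U)\le\sum_jH(Y(U_j)\mid U_j).\tag{3}$$

For a stationary binary source $\mathbb X=(X_t)_{t\in\mathbb Z}$, put $X^n=X_1\cdots X_n$ and
$$I_n=I(X^n;Y(X^n)),\qquad c_n=H(Y(X^n)\mid X^n).$$
Both sequences are subadditive by (3). Therefore $I(\mathbb X)=\lim I_n/n=\inf I_n/n$ and $h=\lim c_n/n$ exist.

The supremum of $I(\mathbb X)$ over stationary sources is $C$ [13, Lemma II.2]. It is attained, because $\inf I_n/n$ is upper semicontinuous on the compact set of stationary laws. We call a maximizer an *optimal source*. It satisfies $I_n\ge nC$ for every $n$. Finally, $C\ge\rho/9>0$ [14].

## III. Information Rate and Alignment

This section shows that an input of high rate can be aligned with its output at most positions. We define a class of strings that carry little information, and then show that large alignment errors occur essentially only on this class.

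Let $X\in\{0,1\}^n$ have any law, and let $Y$ be its output under the pattern $A$. Draw a second pattern $A'$ from the conditional law of $A$ given $(X,Y)$, independently of $A$ given $(X,Y)$. Then $A'$ produces the same output $Y$, and $(X,A')$ has the same law as $(X,A)$. In particular, given $X$, the entries of $A'$ are i.i.d. This is the usual symmetry between the truth and a posterior sample. Define
$$M'_t=A'_1+\dots+A'_t,\qquad D_t=|M_t-M'_t|,\qquad \pi_\Delta=\frac1n\sum_{t=1}^n\Pr(D_t\ge\Delta).$$
Thus $\pi_\Delta$ is the expected fraction of positions at which the sampled alignment errs by $\Delta$ or more. Hoeffding's inequality, applied to each pattern, gives
$$\Pr(D_t\ge z\mid X=x)\le4e^{-z^2/(2n)}.\tag{4}$$

### A. Repetitive strings

Let $\mathrm{ed}(y,y')$ be the least number of single-bit insertions and deletions that turn $y$ into $y'$. For strings $u,v$, let $\delta(u,v)$ be the minimum of $\mathbb E\,\mathrm{ed}(Y(u),Y(v))$ over all couplings of $W_u$ and $W_v$. This transportation distance obeys the triangle inequality. By Kantorovich–Rubinstein duality, it equals the maximum of $\mathbb E\varphi(Y(u))-\mathbb E\varphi(Y(v))$ over functions $\varphi$ that are 1-Lipschitz for $\mathrm{ed}$.

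**Definition 1.** A string $u\in\{0,1\}^B$ is *repetitive* if there is an integer $s\in[B^{0.85},B^{0.9}]$ such that its first $k=\lfloor B/s\rfloor$ consecutive windows $u^{(1)},\dots,u^{(k)}$ of length $s$ satisfy
$$\delta(u^{(j)},u^{(j+1)})\le B^{0.55}\qquad(1\le j<k).$$
The set of repetitive strings of length $B$ is denoted by $\mathcal R_B$.

**Lemma 1 (Repetitive strings carry little information).** If $U$ takes values in $\mathcal R_B$, then $I(U;Y(U))\le KB^{0.9}$.

*Proof.* Reveal to the receiver the least admissible $s$ and the first window $v$. This costs at most $\log B+B^{0.9}$ bits. Condition on their values, and apply (3) to the $k$ windows and the remainder. The remainder has fewer than $B^{0.9}$ bits.

Since $k\le B^{0.15}$, the triangle inequality gives $\delta(U^{(j)},v)\le B^{0.7}$ for every $j$. For each value of $U^{(j)}$, couple its output $Y_j$ optimally with a string $\tilde Y$ of law $W_v$. Then $\tilde Y$ is independent of $U^{(j)}$, and $\mathbb E\,\mathrm{ed}(Y_j,\tilde Y)\le B^{0.7}$.

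A shortest edit sequence has at most $2B$ steps. It can be ordered with the deletions first, and then each step has at most $5B$ choices. Hence
$$I(U^{(j)};Y_j)\le I(U^{(j)};Y_j\mid\tilde Y)\le H(Y_j\mid\tilde Y)\le\log(2B+1)+B^{0.7}\log(5B).$$
The sum over $j$ is $O(B^{0.85}\log(5B))$, which proves the claim. ∎

**Lemma 2 (Misalignment forces repetition).** There is $B_0=B_0(d)$, bounded for $d\le\frac12$, with the following property. Fix $x\in\{0,1\}^n$ and an interval $J=(a,a+B]$ of positions with $B\ge B_0$. If $x_J\notin\mathcal R_B$, then for every $t\in J$,
$$\Pr\bigl(B^{7/8}\le D_t\le2B^{7/8}\,\big|\,X=x\bigr)\le1/B.$$

*Proof.* For every integer $s\in[B^{0.85},B^{0.9}]$, the string $x_J$ has two adjacent windows of length $s$ at distance greater than $B^{0.55}$. Fix such a pair. Fix also a 1-Lipschitz function $\varphi_s$ whose means on their two outputs differ by more than $B^{0.55}$.

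Put $r=B^{0.52}$. Call a pattern *regular* if both of the following hold.

1. $|M_i-M_{i'}-\rho(i-i')|\le r$ for all $i,i'\in[a,a+B]$.
2. For every $s$, and for each of the two chosen windows, the value of $\varphi_s$ on the output of that window is within $r$ of its mean.

Changing one entry of the pattern changes the output of a window by at most one edit. By the bounded-differences inequality [15] and a union bound, $A$ is irregular with probability at most $2((B+1)^2+2B)e^{-2B^{0.04}}$. The same holds for $A'$. For large $B$, both are therefore regular except with probability $1/B$.

Suppose that both are regular and that $D_t\in[B^{7/8},2B^{7/8}]$. By symmetry, assume $M_t>M'_t$. For $B\ge B_0$, the integer $s=\lfloor D_t/\rho\rfloor$ lies in $[B^{0.85},B^{0.9}]$. Since $|D_t-\rho s|\le1$, property 1 gives
$$|M_i-M'_{i+s}|\le2r+1\qquad\text{whenever }a\le i\le a+B-s.$$

Let $(i,i+s]$ and $(i+s,i+2s]$ be the windows chosen for this $s$. Under $A$, the first produces the substring of $Y$ indexed by $(M_i,M_{i+s}]$. Under $A'$, the second produces the substring indexed by $(M'_{i+s},M'_{i+2s}]$. Corresponding endpoints differ by at most $2r+1$, so the two substrings are at edit distance at most $4r+2$. By property 2, the two means of $\varphi_s$ differ by at most $6r+2$. For large $B$ this is less than $B^{0.55}$, a contradiction. ∎

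### B. The rate–alignment inequality

**Theorem 1 (Rate and alignment).** For every $0<d<1$ there is $K$ such that every input $X\in\{0,1\}^n$ and every $1\le\Delta\le\sqrt n$ satisfy
$$\frac{I(X;Y)}n\ \le\ (1-\pi_\Delta)\,C+K\Delta^{-1/10}.\tag{5}$$

*Proof.* Let $B_1$ and $B_2$ be the largest powers of two with $B_1^{7/8}\le\Delta$ and $B_2\le n^{3/4}$. Then $\Delta/2\le B_1\le B_2$. We may assume $B_1\ge B_0$, since otherwise $\Delta$ is bounded and (5) holds for a large $K$.

Call the last $n\bmod B_2$ positions the *tail*. Its length is at most $n^{3/4}\le n\Delta^{-1/2}$. A *dyadic block* is an interval $(jB,(j+1)B]$ that precedes the tail, where $B$ is a power of two in $[B_1,B_2]$. There are at most $2n/B_1$ dyadic blocks. Let $\mathcal F(x)$ consist of the maximal ones among those on which $x$ is repetitive. Its members are disjoint. Let $\gamma$ be the expected fraction of the $n$ positions covered by $\mathcal F(X)$.

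We first bound the information. Revealing $\mathcal F(X)$ costs at most $2n/B_1$ bits. Given this family, cut the input into its members, the uncovered blocks of length $B_1$, and the tail. By Lemma 1, the members contribute at most $KB_1^{-1/10}$ bits per position. By (1), the uncovered blocks contribute at most $C+\log(B_1+1)/B_1$ bits per position. The tail contributes at most its length. Thus (3) gives
$$I(X;Y)/n\le(1-\gamma)C+K\Delta^{-1/10}.$$

We next bound $\pi_\Delta$. Suppose that $t$ lies neither in the tail nor in a member of $\mathcal F(x)$. Then no dyadic block containing $t$ is repetitive. As $B$ runs over the powers of two in $[B_1,B_2]$, the intervals $[B^{7/8},2B^{7/8}]$ cover $[\Delta,n^{21/32}]$. Lemma 2 and (4) give
$$\Pr(D_t\ge\Delta\mid X=x)\le\frac2{B_1}+4e^{-n^{5/16}/2}\le\frac K\Delta.$$
Hence $\pi_\Delta\le\gamma+\Delta^{-1/2}+K/\Delta$. Combining the two bounds proves (5). ∎

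**Remark 1.** The factor $1-\pi_\Delta$ cannot be improved. An optimal block of length $(1-\alpha)n$ followed by $\alpha n$ zeros has rate $(1-\alpha)C+o(1)$. For fixed $\Delta$ it has $\pi_\Delta\ge\alpha-o(1)$, because the surviving zeros can be rearranged freely within the final part.

### C. Alignment entropy

For a stationary source, define
$$\kappa=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nH\bigl(M_t\mid X^n,Y(X^n)\bigr).$$
Since $M_t$ and $M'_t$ are independent given the input and output, each summand is at most $H(M_t-M'_t)$. Also, $\sum_{z\in\mathbb Z}(1+|z|)^{-2}<4$, so every integer random variable $\xi$ satisfies
$$H(\xi)\le2+2\,\mathbb E\log(1+|\xi|).\tag{6}$$

**Proposition 1.** (a) Every stationary source satisfies $c_N\le Nh+\kappa$ for all $N$. (b) An optimal source has $\kappa\le K$.

*Proof.* (a) Take $n$ large and write $Y=Y(X^n)$. Some residue class $\mathcal T\subseteq\{1,\dots,n\}$ modulo $N$ carries at most a $1/N$ share of $\sum_tH(M_t\mid X^n,Y)$. Cut the input after the positions in $\mathcal T$. At least $n/N-2$ pieces have length $N$. Their outputs are determined by $Y$ and $(M_t)_{t\in\mathcal T}$, and they are independent given $X^n$. Hence
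$$\Bigl(\frac nN-2\Bigr)c_N\le H\bigl(Y,(M_t)_{t\in\mathcal T}\mid X^n\bigr)\le c_n+\frac1N\sum_{t=1}^nH(M_t\mid X^n,Y).$$
Multiply by $N/n$ and take the lower limit.

(b) Since $I_n\ge nC$ and $C>0$, Theorem 1 gives $\pi_\Delta\le K\Delta^{-1/10}$ for $\Delta\le\sqrt n$. As $\pi_\Delta$ is nonincreasing and vanishes for $\Delta>n$, we get $\pi_\Delta\le K\Delta^{-1/20}$ for all $\Delta\ge1$. Therefore
$$\frac1n\sum_t\mathbb E\log(1+D_t)=\sum_{\Delta\ge1}\pi_\Delta\log(1+1/\Delta)\le K,$$
and (6) completes the proof. ∎

## IV. The Value of Known Boundaries

Proposition 1 controls the conditional entropy of a strand's output up to a constant. This section bounds its unconditional entropy with the same accuracy and then proves (2).

### A. The survivor process

Apply an i.i.d. pattern $(A_t)_{t\in\mathbb Z}$ to a stationary source. List the surviving positions as $\dots<T_0\le0<T_1<\cdots$. Put $G_i=T_i-T_{i-1}$ and $Z_i=X_{T_i}$, so that $Y(X^n)=Z_1\cdots Z_{M_n}$.

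Let $\Pr^0$ and $\mathbb E^0$ denote conditioning on $A_0=1$. Under $\Pr^0$, the gaps $G_i$ are i.i.d. geometric with mean $1/\rho$, and $(Z_i)$ is stationary. Without the conditioning, the gaps are still independent and only the law of $G_1$ changes, to $\Pr(G_1=g)=g\rho^2d^{g-1}$. The law of $(Z_i)$ given the pattern depends only on the gaps. Hence, for every nonnegative function $f$ of $(Z_i,G_i)_{i\in\mathbb Z}$,
$$\mathbb Ef=\mathbb E^0[\rho G_1f].\tag{7}$$

The law of $(Z_i)_{i\ge1}$ is the same under both measures. Define
$$Q(y)=\Pr(Z_1\cdots Z_{|y|}=y),\qquad\Phi(y)=-\log Q(y),\qquad Q(y'\mid y)=\frac{Q(yy')}{Q(y)}.$$
Let $\eta$ be $\rho$ times the entropy rate of $(Z_i)$, and let $q_n$ be the law of $Y(X^n)$. If a random input $U$ has output $Y$ of law $q_U$, and $Q>0$ on the support of $q_U$, then
$$I(U;Y)=\mathbb E\Phi(Y)-H(Y\mid U)+\mathbb E\log\frac{Q(Y)}{q_U(Y)}.\tag{8}$$

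**Lemma 3 (Output entropy).** Every stationary source has the following properties.

(a) $\sum_{n\ge0}q_n(y)=Q(y)/\rho$ for every $y$, and $I(\mathbb X)\le\eta-h$.

(b) $\mathbb E\Phi(Y(X^n))\ge n\eta-K$ for every $n$.

(c) Let $t$ and $L$ be uniform on $\{1,\dots,N\}$ and $\{1,\dots,\lambda\}$, independent of each other and of the source. Let $U$ be $X^{N+L}$ with the positions in $(t,t+L]$ removed. Then $\mathbb E\Phi(Y(U))\ge N\eta-K$.

The constant $K$ does not depend on $n$, $N$, or $\lambda$.

*Proof.* (a) Let $m=|y|$. We have $Y(X^n)=y$ exactly when $Z_1\cdots Z_m=y$ and $M_n=m$. The number of $n\ge0$ with $M_n=m$ has mean $1/\rho$ and is independent of $Z_1\cdots Z_m$. This proves the identity. Next, with $m=\lfloor\rho n\rfloor$,
$$H(Y(X^n))\le H(Z_1\cdots Z_m)+\log(n+1)+\mathbb E(M_n-m)^+=n\eta+o(n).$$
Subtracting $c_n$ and dividing by $n$ gives $I(\mathbb X)\le\eta-h$.

(b) Let $\phi_i=-\log\Pr^0(Z_i\mid Z_{i-1},Z_{i-2},\dots)$, evaluated at the realized symbols. Given that a particular position survives, the survivor process recentered there has law $\Pr^0$. Summing over the positions $1,\dots,n$ gives
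$$\mathbb E\sum_{i=1}^{M_n}\phi_i=n\eta.\tag{9}$$

For integers $a,j\ge0$, let $y_{a,j}=Z_{1-j-a}\cdots Z_{-j}$, a string of length $a$ from the past. Define
$$R_{a,j}=\sup_{m\ge0}\ Q(Z_1\cdots Z_m\mid y_{a,j})\,2^{\phi_1+\dots+\phi_m}\ \ge\ 1.$$
Under $\Pr^0$, the expression inside the supremum is a nonnegative supermartingale in $m$ for the filtration generated by $(Z_i)_{i\le m}$, and it starts at 1. Ville's maximal inequality gives $\Pr^0(\log R_{a,j}\ge z)\le2^{-z}$. Consequently,
$$\mathbb E^0(\log R_{a,j})^2\le5.\tag{10}$$
By definition, for every $m$, including a random one,
$$-\log Q(Z_1\cdots Z_m\mid y_{a,j})\ge\phi_1+\dots+\phi_m-\log R_{a,j}.\tag{11}$$
Take $a=j=0$ and $m=M_n$. By (7), (10), and the Cauchy–Schwarz inequality, $\mathbb E\log R_{0,0}\le K$. Together with (9), this proves (b).

(c) By stationarity, we may take $U$ to be the source on $(-L-t,-L]$ followed by the source on $(0,N-t]$. Let $j^*$ and $a^*$ count the survivors in $(-L,0]$ and in $(-L-t,-L]$, respectively. Then $Y(U)$ is $y_{a^*,j^*}$ followed by $Z_1\cdots Z_{M_{N-t}}$. Apply (b) to the first part, and (9) and (11) to the second. This gives
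$$\mathbb E\Phi(Y(U))\ge N\eta-K-\mathbb E\log R_{a^*,j^*}.$$

Fix the pattern. At most $G_{1-j}$ values of $L$ give $j^*=j$. For each of them, at most $G_{1-j-a}$ values of $t$ give $a^*=a$. By (7),
$$\mathbb E\log R_{a^*,j^*}\le\frac1{N\lambda}\sum_{a=0}^N\sum_{j=0}^\lambda\mathbb E^0\bigl[\rho\,G_1G_{1-j}G_{1-j-a}\log R_{a,j}\bigr]\le4\sqrt{5\,\mathbb E^0G_1^6}.$$
The last step uses Hölder's inequality and (10). ∎

### B. Bounds on the capacity per strand

**Theorem 2 (Value of boundaries).** For every $0<d<1$ there is $K$ such that, for all integers $N\ge2$ and $0\le w\le N/2$,
$$\log(w+\log N)-K\ \le\ C_{N,w}-NC\ \le\ \log(w+\sqrt N)+K.$$

*Proof.* **Upper bound.** This is the argument of [3], applied to variable lengths. Let $X$ be admissible for $C_{N,w}$, with output $Y$. Concatenate $k$ independent copies into a string $\bar X$ with output $\bar Y$. The $k$ separate outputs are determined by $\bar Y$ and their lengths. Conditioning on $|\bar X|$ and using (1), we obtain
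$$kI(X;Y)\le I(\bar X;\bar Y)+kH(|Y|)\le kNC+O(\log(kN))+kH(|Y|).$$
Letting $k\to\infty$ gives $I(X;Y)\le NC+H(|Y|)$. The variance of $|Y|$ is at most $N/4+w^2$. An integer variable of variance $\sigma^2$ has entropy at most $\frac12\log(2\pi e(\sigma^2+\frac1{12}))$, and the upper bound follows.

For the lower bound, fix an optimal source. Proposition 1 and Lemma 3(a) give
$$c_n\le nh+K\quad\text{for all }n,\qquad\eta-h\ge C.\tag{12}$$

**A variable-length input.** Let $U=X^\nu$, where $\nu$ is independent of the source and uniform on $\{N-w,\dots,N+w\}$. Lemma 3(a) gives $q_U\le Q/(\rho(2w+1))$. Substituting this, Lemma 3(b), and (12) into (8) yields
$$C_{N,w}\ge NC+\log(2w+1)-K.\tag{13}$$

**A fixed-length input.** The transmitter can imitate a longer strand by removing a burst so short that the channel might have deleted it anyway. Put
$$\lambda=\Bigl\lfloor\frac{\log N}{2\log(1/d)}\Bigr\rfloor,$$
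and assume that $N$ is large enough for $\lambda\ge1$. Let $U$ be the input of Lemma 3(c), which has length exactly $N$. Conditioning on $(t,L)$ and using (3) and (12), we get
$$H(Y\mid U)\le\mathbb E[c_t+c_{N-t}]\le Nh+K.$$

Given $L$, the string $Y(U)$ is the output of $X^{N+L}$ under a pattern that is forced to vanish on $(t,t+L]$. Relative to an i.i.d. pattern, this pattern has density
$$\Lambda=\frac1N\sum_{t=1}^Nd^{-L}\,\mathbf 1\{A_{t+1}=\dots=A_{t+L}=0\}.$$
Disjoint bursts are independent, and each burst meets fewer than $2L$ bursts. Since $d^{-L}\le\sqrt N$,
$$\mathbb E\Lambda^2\le1+\frac{2L}Nd^{-L}\le1+\frac{2\lambda}{\sqrt N}\le K.$$
The relative entropy of the two pattern laws is $\mathbb E[\Lambda\log\Lambda]\le\log\mathbb E\Lambda^2\le K$.

Let $\bar q=\lambda^{-1}\sum_{L=1}^\lambda q_{N+L}$. Data processing and convexity give $\mathrm{KL}(q_U\Vert\bar q)\le K$. Lemma 3(a) gives $\bar q\le Q/(\rho\lambda)$. Therefore
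$$\mathbb E\log\frac{Q(Y)}{q_U(Y)}=\mathbb E\log\frac{Q(Y)}{\bar q(Y)}-\mathrm{KL}(q_U\Vert\bar q)\ge\log\lambda-K.$$
Substituting these bounds, Lemma 3(c), and (12) into (8) yields
$$C_N\ge NC+\log\log N-K.\tag{14}$$
For the finitely many remaining $N$, (14) follows from (1) after increasing $K$. Since $C_{N,w}\ge C_N$, the larger of (13) and (14) gives the stated lower bound. ∎

**Corollary 1.** Let $0<d<1$.

(a) $C_N-NC\to\infty$, and $C_N/N>C$ for every $N\ge1$.

(b) $C_{N,w}=NC+\log w+O(1)$, uniformly for $\sqrt N\le w\le N/2$.

*Proof.* Only the strict inequality needs an argument. If $C_N=NC$, then (1) and (3) give $C_{kN}=kNC$ for every $k$, which contradicts (14). ∎

Part (a) shows that boundaries strictly help in all the cases left inconclusive in [1]. It also shows that the upper bounds $C_N/N$ do not converge at rate $O(1/N)$. Equivalently, no block conversion with a bounded penalty per strand is valid for all inputs.

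Part (b) shows that a length tolerance of order $\sqrt N$ suffices to gain $\frac12\log N+O(1)$ bits. With a tolerance proportional to $N$, a strand carries at least $\frac12\log N-O(1)$ bits more than any fixed-length strand of the same mean length.

## V. Tightness of the Length Penalty at Fixed Length

This section identifies two settings in which strands of exactly $N$ bits gain the full amount $b_N$. Both use the following consequence of Lemma 2.

**Lemma 4.** Suppose that a stationary source satisfies $\Pr(X^B\in\mathcal R_B)\le1/B$ for all $B\ge B_*$. Then, for the input $X^n$,
$$\Pr(D_t\ge\Delta)\le K/\Delta\qquad(1\le t\le n,\ \Delta\ge1),$$
where $K$ depends only on $B_0$ and $B_*$. In particular, $\kappa<\infty$.

*Proof.* We may assume $2\max\{B_0,B_*\}\le\Delta\le n$. Define $B_1\ge\Delta/2$ as in Theorem 1. For each power of two $B\in[B_1,n]$, choose an interval of length $B$ that contains $t$. Lemma 2 and the hypothesis give $\Pr(B^{7/8}\le D_t\le2B^{7/8})\le2/B$. Summing over $B$ gives $\Pr(\Delta\le D_t\le n^{7/8})\le8/\Delta$. By (4), $\Pr(D_t>n^{7/8})\le K/n$. The last claim follows from (6). ∎

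### A. Finite-state sources

Let $X_t=\beta(S_t)$, where $(S_t)$ is a stationary Markov chain on a finite set $\mathcal S$ with transition matrix $\Gamma$. The Markov inputs of [1] have this form. In this subsection, constants may also depend on the source.

**Theorem 3 (Finite-state sources).** Let $0<d<1$. If the chain is irreducible and aperiodic and $I(\mathbb X)>0$, then
$$I_N=N\,I(\mathbb X)+\tfrac12\log N+O(1).$$

*Proof.* **Upper bound.** Cut $X^{kN}$ into $k$ strands with outputs $Y_1,\dots,Y_k$. Conditioning each output on the state just before its strand gives $H(Y_1,\dots,Y_k)\ge k(H(Y_1)-\log|\mathcal S|)$. Removing the boundaries loses at most $kb_N$ bits of information. Hence $I_{kN}\ge k(I_N-\log|\mathcal S|-b_N)$. Now let $k\to\infty$.

**Finite alignment entropy.** We use the bounded-differences inequality for finite irreducible aperiodic chains [10], [16]. It states that every $f$ that is 1-Lipschitz in Hamming distance satisfies
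$$\Pr(|f(X^B)-\mathbb Ef(X^B)|\ge z)\le2e^{-z^2/(KB)}.$$

Suppose that $\Pr(X^B\in\mathcal R_B)>1/B$, and let $U$ have the law of $X^B$ conditioned on this event. Then $|\mathbb Ef(U)-\mathbb Ef(X^B)|\le K\sqrt{B\log B}$ for all such $f$. By duality, $U$ and $X^B$ can be coupled to differ in at most $K\sqrt{B\log B}$ places on average.

Apply the same pattern to both strings. The set of places where the inputs differ has entropy at most $K\sqrt B(\log B)^{3/2}$, and so does the corresponding set for the outputs. These two sets convert $(U,Y(U))$ into $(X^B,Y(X^B))$. By Lemma 1,
$$B\,I(\mathbb X)\le I_B\le I(U;Y(U))+K\sqrt B(\log B)^{3/2}\le KB^{0.9}.$$
This is impossible for large $B$. Lemma 4 now gives $\kappa<\infty$.

**Lower bound.** By (8), Lemma 3, and Proposition 1(a),
$$I_N\ge N\,I(\mathbb X)-K+\mathbb E\log\frac{Q(Y)}{q_N(Y)},\qquad Y=Y(X^N).\tag{15}$$
Given the states $S_{T_1},\dots,S_{T_m}$, the variables $T_1,G_2,\dots,G_m$ are independent. A gap between states $s$ and $s'$ equals $g$ with probability proportional to $d^{g-1}\Gamma^g(s,s')$. All large powers of $\Gamma$ are positive, so none of these finitely many laws is a point mass.

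The Kolmogorov–Rogozin inequality [17] states that a sum of $m$ independent integer variables, none with an atom larger than $1-\varepsilon$, has all atoms $O(1/\sqrt{\varepsilon m})$. Thus, for $|y|=m\ge1$, every atom of $T_m$ given $Z_1\cdots Z_m=y$ is at most $K/\sqrt{m+1}$. It follows that
$$\frac{q_N(y)}{Q(y)}=\sum_{g\ge0}d^g\Pr(T_m=N-g\mid Z_1\cdots Z_m=y)\le\frac K{\sqrt{m+1}}.$$
The final bound also holds for $m=0$. Since $\mathbb E(M_N+1)^{-1}\le1/(\rho N)$, Jensen's inequality gives $\mathbb E\log(M_N+1)\ge\log(\rho N)$. The last term of (15) is therefore at least $\frac12\log N-K$. ∎

For these sources, the converted rate $(I_N-b_N)/N$ used in [1] is already within $O(1/N)$ of the unsegmented rate $I(\mathbb X)$.

### B. Small deletion probabilities

**Theorem 4 (Small $d$).** For every $\varepsilon>0$ there are $K_\varepsilon$ and $d_\varepsilon>0$ such that, for all $0<d\le d_\varepsilon$ and all $N$,
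$$0\le NC+b_N-C_N\le K_\varepsilon\bigl(\sqrt d\,\log(1/d)+Nd^{2-\varepsilon}\bigr).$$
In particular, for fixed $a<2$, we have $C_N=NC+b_N-o(1)$ as $d\to0$, uniformly for $N\le d^{-a}$.

*Proof.* The first inequality is (1). For the second, let $\mathbb X$ be i.i.d. uniform. Then $H(Y(X^N))=b_N+\rho N$ and $I(\mathbb X)=\rho-h$. Proposition 1(a) gives
$$C_N\ge I_N\ge N\,I(\mathbb X)+b_N-\kappa.$$
Kanoria and Montanari proved that $I(\mathbb X)$ and $C$ both equal $1+d\log d-\alpha_1d+O(d^{2-\varepsilon})$, with the same constant $\alpha_1$ [13, Lemma III.1], [18]. It remains to show $\kappa\le K\sqrt d\log(1/d)$. From here on, $d\le1/40$ and $K$ is absolute.

If $X^B$ is repetitive with window length $s$, its first two windows are at edit distance at most $2ds+B^{0.55}$. For large $B$ this is at most $s/10$. The windows then agree after $\ell=\lfloor s/20\rfloor$ bits are deleted from each. For a given $s$, this has probability at most $\binom s\ell^22^{-(s-\ell)}\le2^{-s/3}$. After a union bound over $s$, Lemma 4 applies with an absolute constant.

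Put $\Delta=\lceil d^{-1/2}\rceil$, and let $t\le n-2\Delta$. Except with probability $4d\Delta$, neither $A$ nor $A'$ deletes a bit in $(t,t+2\Delta]$. In that case, $D_t=j\in[1,\Delta]$ forces $X_{t+i}=X_{t+i+j}$ for $1\le i\le\Delta$. For each $j$, these equalities have probability $2^{-\Delta}$. Thus
$$p:=\Pr(D_t\ne0)\le K/\Delta+4d\Delta+\Delta2^{-\Delta}\le K\sqrt d.$$

We now have $\Pr(D_t\ge z)\le K\min\{\sqrt d,1/z\}$ for $z\ge1$, so $\mathbb E\log(1+D_t)\le K\sqrt d\log(1/d)$. Applying (6) conditionally on $D_t\ne0$, and writing $h_2$ for the binary entropy, we get
$$H(M_t-M'_t)\le h_2(p)+2p+2\,\mathbb E\log(1+D_t)\le K\sqrt d\log(1/d).$$
The last $2\Delta$ positions do not affect $\kappa$. ∎

As a consistency check, take $d=0.01$ and $N=100$, so that $b_N\approx1.88$. With the lower bound $0.92211$ of [6] in place of $C$, the expression $C+b_N/N$ is about $0.941$. The best Markov input of [1] has a rate in the interval $[0.938,0.943]$ at these parameters.

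## VI. Discussion

For fixed $d$ and strands of exactly $N$ bits, we have not determined the growth order of $C_N-NC$. Theorem 2 places it between $\log\log N-O(1)$ and $\frac12\log N+O(1)$. Theorems 3 and 4 suggest that the upper bound is the truth.

The missing step can be stated precisely. Inequality (15) also holds for an optimal source, by Proposition 1(b). By Lemma 3(a), the numbers $\rho q_n(y)/Q(y)$ form a probability law in $n$, which describes the input length given the output. It would suffice to show that, for typical $y$, this law has no atom larger than $O(|y|^{-1/2})$. Our proof of that estimate uses the states of a Markov chain and does not extend to a general stationary source.

The constants in Theorems 1–4 have not been optimized and are far too large for numerical use. At practical strand lengths, these theorems complement the confidence bounds of [1] and do not replace them.

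## VII. Conclusion

On the binary deletion channel with $0<d<1$, an input can approach capacity only if it can be aligned with its output at almost all positions. As a result, a known strand boundary is worth an unbounded number of bits as strands grow. Its value is at least $\log\log N-O(1)$ at fixed length. It equals $\log w+O(1)$ when the length may vary within $w$ of its mean and $\sqrt N\le w\le N/2$. At fixed length, the Fertonani–Duman penalty is attained up to a constant by irreducible aperiodic finite-state sources of positive rate, and up to $o(1)$ by the block capacity when $d\to0$ with $N\le d^{-a}$, $a<2$.
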